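\documentclass[10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\I}{\mathbb{I}_N}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{\textbf{Memory of random linear recurrent networks:\\ Where does it end?}}
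\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear recurrent network with $N$ neurons generically has total memory capacity $N$. Ballarin, Grigoryeva, and Ortega left open how memory behaves at lags close to $N$ in large networks. We answer this question for noiseless random networks whose scalar white noise input excites all nonzero modes. Let the reservoir have i.i.d.\ centered entries of variance $(1-\eps)/N$, subject to an eighth moment bound that allows a bounded average number of connections per neuron. We prove that, uniformly over the stable scalings with $N^{-1/2}\ll\eps\ll1$, the memory curve approaches the tail of a Laplace distribution of scale $1/\eps$ centered at the total capacity. For dense Gaussian and uniform weights, this covers spectral radii that tend to one at any speed. In the Gaussian case, no spectral radius sustains a fixed level of recall beyond lag $N+O(\sqrt{N/\log N})$, and this order is attained. For Haar orthogonal reservoirs, we find the exact mean curve and a closed-form limit as the spectral radius tends to one, which differs from the classical annealed approximation. The main tool is an estimate for ratios of characteristic polynomials in which a permanent serves as an approximate inverse of the determinant.
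\end{abstract}

\tableofcontents

\section{Introduction}

A recurrent network can use a past input only to the extent that its present state retains it. In reservoir computing, where the recurrent weights are drawn at random and only a linear readout is trained, this is measured by Jaeger's {\bfi memory curve} \cite{Jaeger}. Its value $\MC_\tau$ is the fraction of the variance of the input received $\tau$ steps ago that a readout can recover. The sum over all lags is the {\bfi total memory capacity} $\MC$. For linear networks, $\MC$ is the rank of the controllability matrix \cite{GGO}, which is generically the number $N$ of neurons. Ballarin, Grigoryeva, and Ortega \cite{BGO} traced the smaller values reported in simulations to numerical artifacts. They also proved that the curve of a controllable network does not depend on the input mask, and used this fact to design algorithms that compute it.

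Since the total does not distinguish between generic linear architectures, what matters is how it is distributed over the lags. Section 4 of \cite{BGO} leaves open the behavior of memory at the {\bfi state dimension boundary} $\tau\approx N$ as $N\to\infty$. This question bears on one of the best-known design rules in the field, according to which tasks with long memory call for a spectral radius close to one \cite{Luk}. To know what this rule achieves, one needs the memory curve when the size grows and the stability margin shrinks at the same time.

Earlier work on memory curves follows two directions. The first treats special architectures, such as delay lines and cycles \cite{WLS,RT}, or diagonal networks designed to recall a prescribed lag \cite{FOB}. The second treats random networks through deterministic equivalents in the presence of noise \cite{CWST}, through bounds \cite{HN}, or through approximations. In particular, White, Lee, and Sompolinsky \cite{WLS} obtained a logistic curve for random orthogonal networks from an annealed approximation. The closest mathematical results are those of Bordenave, Chafa\"i, and Garc\'ia-Zelada \cite{BCG} and of Coste \cite{Coste}, who describe the characteristic polynomial of a dense or sparse random matrix at a fixed distance from the bulk of its spectrum. This corresponds to a fixed stability margin. We know of no earlier limit theorem for the noiseless curve of an i.i.d.\ or Haar orthogonal reservoir at the edge of stability.

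This paper makes two main contributions. Both concern noiseless linear networks with a scalar white noise input whose mask excites all nonzero modes. The first is a universal law for reservoirs with i.i.d.\ centered entries of variance $(1-\eps)/N$. Let
\begin{equation}\label{eq:Lambda}
\Lambda(x):=\begin{cases}1-\tfrac12e^{x},&x\le0,\\ \tfrac12e^{-x},&x\ge0,\end{cases}
\end{equation}
be the tail of the Laplace distribution. Under an eighth moment bound, Theorem~\ref{thm:laplace} shows that
\[
\MC_\tau=\Lambda\big(\eps(\tau-\MC)\big)+o(1)
\]
in probability, uniformly in the lag and in all stable scalings with $N^{-1/2}\ll\eps\ll1$. The moment bound admits sparse reservoirs of bounded average degree, and the law extends to inputs with a continuous positive spectral density. For dense weights with a bounded density and finite moments, the condition $\eps\gg N^{-1/2}$ follows from stability, so the spectral radius $\rho$ may tend to one at any speed. In the Gaussian case $\eps\sim2(1-\rho)+\sqrt{(\log N)/N}$. Tuning $\rho$ therefore adds only of the order of $\sqrt{N/\log N}$ lags at a fixed level of recall.

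The second contribution is the solution of the noiseless model of \cite{WLS}. For Haar orthogonal reservoirs scaled by $\rho$, Theorem~\ref{thm:orth} gives the exact mean curve for all $N$ and $\rho$. It also shows that, whenever $\eps=1-\rho^2\to0$,
\[
\MC_\tau=\Lambda\big(\eps(\tau-N)\big)-\Lambda\big(\eps(\tau+N)\big)+o(1)
\]
in probability. This limit is not the logistic curve. It also shows that orthogonal reservoirs, unlike Gaussian ones, can be tuned to recall part of an input received any fixed multiple of $N$ steps ago.

The proofs express the curve through a ratio of four characteristic polynomials. For orthogonal matrices, the averages of such ratios are known exactly \cite{CFZ,HPZ}. For i.i.d.\ matrices we have no such formula, and near the edge of stability the denominators have zeros arbitrarily close to the contour of integration. We replace each reciprocal determinant by a smoothed permanent, which reduces the problem to moments of order at most eight in each entry. The idea of a polynomial approximate inverse, or mollifier, comes from analytic number theory \cite{Selberg}. The reduction of diagrams to their branch vertices is a standard device of the moment method \cite{FS}.

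Section~\ref{sec:curves} derives the representation of the curve and deduces from \cite{BCG} its boundary profile at a fixed spectral radius. Section~\ref{sec:edge} proves the Laplace law, and Section~\ref{sec:orth} treats orthogonal reservoirs. Sections~\ref{sec:discussion} and~\ref{sec:conclusion} discuss the scope of the results and conclude. Correlated inputs are considered in Appendix~\ref{app}.

\subsection{Notation}

Bold symbols denote vectors, and $\mathbb{M}_N$ is the space of real $N\times N$ matrices. A matrix $A$ is {\bfi stable} if its spectral radius $\rho(A)$ is less than one. We write $d\nu(\theta)=d\theta/2\pi$ for the normalized measure on the unit circle, $\widehat g_j$ for the Fourier coefficients of $g$, and $H^2\subset L^2(\nu)$ for the Hardy space. Limits are taken as $N\to\infty$. The symbol $o_p(1)$ denotes a term that tends to zero in probability, and an event holds {\bfi with high probability} if its probability tends to one. Constants $C$ do not depend on $N$ and may change from line to line. An empty supremum is zero.

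\section{Linear Memory Curves}\label{sec:curves}

Consider the linear echo state network
\begin{equation}\label{eq:lesn}
\mathbf{x}_t=A\mathbf{x}_{t-1}+\bC z_t ,
\end{equation}
with a stable {\bfi reservoir matrix} $A\in\mathbb{M}_N$, an {\bfi input mask} $\bC\in\R^N$, and a centered white noise input $(z_t)$ of unit variance. Its stationary state is $\mathbf{x}_t=\sum_{j\ge0}A^j\bC z_{t-j}$. For $\tau\ge0$, set
\begin{equation}\label{eq:mc}
\MC_\tau:=1-\min_{\mathbf{W}\in\R^N}\E\big[(z_{t-\tau}-\mathbf{W}^\top\mathbf{x}_t)^2\big],\qquad \MC:=\sum_{\tau\ge0}\MC_\tau .
\end{equation}
It is convenient to put $\MC_\tau:=1$ for $\tau<0$. The expectation in \eqref{eq:mc} is over the input, with the network held fixed. All later expectations and probabilities refer to the random choice of the network.

\subsection{Memory Curves as Tail Probabilities}

The next statement rephrases the classical description of finite-dimensional model spaces \cite{GMR}.

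\begin{proposition}[{\bf Forgetting distribution}]\label{prop:blaschke}
Let $r$ be the dimension of the Krylov space $\operatorname{span}\{A^j\bC:j\ge0\}$, and let $\lambda_1,\dots,\lambda_r$ be the eigenvalues of the restriction of $A$ to it. Write
\[
B(\zeta):=\prod_{i=1}^r\frac{\zeta-\overline{\lambda_i}}{1-\lambda_i\zeta}=\sum_{j\ge0}b_j\zeta^j .
\]
Then $\sum_j|b_j|^2=1$, $\MC=r$, and $\MC_\tau=\sum_{j>\tau}|b_j|^2$ for every $\tau\in\Z$.
\end{proposition}

\begin{proof}
The first claim holds because $|B|=1$ on the unit circle. The isometry $z_{t-j}\mapsto\zeta^j\in H^2$ sends $\mathbf{W}^\top\mathbf{x}_t$ to $\mathbf{W}^\top(\I-\zeta A)^{-1}\bC$. We may allow complex readouts, since this does not change the minimum in \eqref{eq:mc}. These functions form a space of dimension $r$. By Cramer's rule on the Krylov space, each is a polynomial of degree less than $r$ divided by $\prod_i(1-\lambda_i\zeta)$. They therefore exhaust the space of such quotients, which is $K_B:=H^2\ominus BH^2$.

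Thus $\MC_\tau$ is the $\tau$th diagonal entry of the orthogonal projection onto $K_B$, whose trace is $r$. As $(\zeta^kB)_{k\ge0}$ is an orthonormal basis of $BH^2$, we have $1-\MC_\tau=\sum_{k\ge0}|\langle\zeta^\tau,\zeta^kB\rangle|^2=\sum_{j\le\tau}|b_j|^2$.
\end{proof}

We call $(|b_j|^2)_{j\ge0}$ the {\bfi forgetting distribution}. Its mean is $r$ and its tail is the memory curve. A very sparse reservoir is typically not controllable, so we work with a weaker condition.

\begin{definition}
A mask $\bC$ is {\bfi admissible} if $\mathbf{w}^\top\bC\ne0$ for every complex left eigenvector $\mathbf{w}$ of $A$ with nonzero eigenvalue.
\end{definition}

Admissibility is unaffected by rescaling $A$, and every controllable pair is admissible. The next lemma is standard in control theory; for part (i), see \cite{HM}. Controllability for dense discrete weights is proved in \cite{LO}.

\begin{lemma}\label{lem:adm}
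Let $\bC$ be independent of $A$.
\begin{description}
\item[(i)] If the entries of $A$ are independent and have no atoms except possibly at zero, and those of $\bC$ are independent and have no atoms, then $\bC$ is almost surely admissible.
\item[(ii)] If $A$ is a nonzero multiple of a Haar orthogonal matrix and $\bC\ne\mathbf{0}$, then $r=N$ almost surely.
\end{description}
\end{lemma}

\begin{proof}
(i) Condition on the zero pattern of $A$ and regard its other entries and those of $\bC$ as complex variables. The pairs $(\lambda,\mathbf{w})$ with $\lambda\neq0$ and with $\mathbf{w}$ of support $S$, taken up to scale, form a variety of dimension $|S|$. For each pair, the equations $\sum_iw_iA_{ij}=\lambda w_j$, $j\in S$, and $\mathbf{w}^\top\bC=0$ involve disjoint sets of variables. They are either inconsistent or define an affine space of codimension $|S|+1$. The inadmissible parameters thus lie in a proper algebraic set, which has probability zero.

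(ii) The determinant of $(\bC|A\bC|\cdots|A^{N-1}\bC)$ is analytic on each component of the orthogonal group. It is nonzero at a signed cyclic shift of an orthonormal basis that starts with $\bC/\|\bC\|$, and both components contain such a shift.
\end{proof}

From now on we write $A=\gamma X$, with a {\bfi gain} $\gamma>0$, and put
\[
q(\zeta):=\det(\I-\zeta X).
\]
If the mask is admissible, then $A$ is nilpotent on the quotient of $\R^N$ by the Krylov space. Hence $\prod_i(1-\lambda_i\zeta)=q(\gamma\zeta)$ and, near the unit circle,
\begin{equation}\label{eq:U}
\zeta^{-r}B(\zeta)=\frac{q(\gamma/\zeta)}{q(\gamma\zeta)}=\exp\Big(\sum_{k\ge1}\frac{\tr A^k}{k}\,(\zeta^k-\zeta^{-k})\Big).
\end{equation}
Parseval's identity then gives the variance of the forgetting distribution,
\begin{equation}\label{eq:var}
\sum_j(j-r)^2|b_j|^2=2\sum_{k\ge1}\gamma^{2k}(\tr X^k)^2,
\end{equation}
and its characteristic function,
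\begin{equation}\label{eq:cf}
\sum_j|b_j|^2e^{i(j-r)\varphi}=\int\Theta\,d\nu(\theta),\qquad
\Theta:=\frac{q(w_+)\,q(v_-)}{q(v_+)\,q(w_-)},
\end{equation}
where
\begin{equation}\label{eq:points}
w_\pm:=\gamma e^{\pm i\theta},\qquad v_\pm:=\gamma e^{\pm i(\theta+\varphi)}.
\end{equation}
For real $\gamma$ and $\varphi$, the function $\Theta$ is defined and has modulus one for almost every $\theta$, whether or not $\gamma X$ is stable.

\subsection{The Boundary at a Fixed Spectral Radius}

Let $Z_1,Z_2,\dots$ be independent standard real Gaussian variables, and set $t_k:=\sqrt k\,Z_k+\mathbf{1}_{\{k\text{ even}\}}$. For $0<\rho<1$, define
\[
U(\zeta):=\exp\Big(\sum_{k\ge1}\frac{\rho^kt_k}{k}(\zeta^k-\zeta^{-k})\Big),\qquad
\mathcal M_j:=\sum_{k>j}|\widehat U_k|^2,\quad j\in\Z .
\]

\begin{proposition}[{\bf Random boundary profile}]\label{prop:fixed}
Let $X$ be Haar orthogonal, or let the entries of $\sqrt N X$ be i.i.d.\ with a fixed law of mean zero and variance one. Fix $\rho\in(0,1)$, let $A=\rho X/\rho(X)$, and suppose that the mask is admissible with high probability. Then
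\[
\big(\MC_{r+j}-\mathbf{1}_{\{j<0\}}\big)_{j\in\Z}\longrightarrow\big(\mathcal M_j-\mathbf{1}_{\{j<0\}}\big)_{j\in\Z}
\]
in law in $\ell^1(\Z)$, and the variance \eqref{eq:var} converges in law to $2\sum_k\rho^{2k}t_k^2$. Almost surely, $\mathcal M_j-\mathbf{1}_{\{j<0\}}=O(\varrho^{2|j|})$ for every $\varrho\in(\rho,1)$.
\end{proposition}

\begin{proof}
In the i.i.d.\ case, the main theorems of \cite{BCG} state that $\rho(X)\to1$ in probability and that $q$ converges in law to $\exp(-\sum_kt_k\zeta^k/k)$, locally uniformly in the unit disc. The same holds in the orthogonal case. Indeed, any finite collection of the traces $\tr X^k$ converges in law to the corresponding $t_k$ \cite{DE}. Tightness follows from $\E|q(\zeta)|^2=\sum_{k=0}^N|\zeta|^{2k}$, which is the orthogonality of the characters of the exterior powers.

By Skorokhod's theorem we may assume that these convergences, and $\gamma\to\rho$, hold almost surely. The limit of $q$ has no zeros, so $q(\gamma/\zeta)/q(\gamma\zeta)\to U(\zeta)$ uniformly on $\varrho\le|\zeta|\le1/\varrho$. Hence $\sup_k\varrho^{-|k|}|b_{r+k}-\widehat U_k|\to0$ and $\widehat U_k=O(\varrho^{|k|})$. All the claims follow from Proposition~\ref{prop:blaschke}.
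\end{proof}

The limiting variance is not constant, so the profile remains random however large the network is.

Proposition~\ref{prop:fixed} also gives the truncation error of the subspace method of \cite{BGO} in exact arithmetic. Keeping $m\ge r$ Krylov columns decreases the Gram matrix. The computed capacities for $\tau<m$ are therefore at least the true ones, and they still add up to $r$. Their total error is exactly $\sum_{\tau\ge m}\MC_\tau$. For $m=r+j$, it converges in law to $\sum_{k\ge j}\mathcal M_k=O(\varrho^{2j})$.

\section{Memory at the Edge of Stability}\label{sec:edge}

In this section the entries of $X\in\mathbb{M}_N$ are i.i.d., with a law that may depend on $N$. We assume that, for a fixed $\beta\in(0,1)$ and all large $N$,
\begin{equation}\label{eq:mom}
\E X_{11}=0,\qquad N\,\E X_{11}^2=1,\qquad N\,\E X_{11}^8\le\beta^6 .
\end{equation}
Put $\mu_k:=N\E X_{11}^k$. H\"older's inequality for the probability measure $NX_{11}^2\,d\mathbb P$ gives $|\mu_k|\le\beta^{k-2}$ for $2\le k\le8$.

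\subsection{The Laplace Law}

Fix any sequence $h_N\to\infty$ and consider the range of gains
\[
\Gamma_N:=\big\{\gamma>0:\ h_N/\sqrt N\le1-\gamma^2\le1/h_N\big\}.
\]

\begin{theorem}[{\bf Laplace law}]\label{thm:laplace}
Under \eqref{eq:mom}, the memory curves of the reservoirs $A=\gamma X$ satisfy
\[
\sup\Big|\MC_\tau-\Lambda\big((1-\gamma^2)(\tau-\MC)\big)\Big|\longrightarrow0\quad\text{in probability}.
\]
The supremum is over all $\tau\in\Z$, all $\gamma\in\Gamma_N$ for which $\gamma X$ is stable, and all admissible masks.
\end{theorem}

The uniformity allows the gain to depend on $X$, as it does when the reservoir is normalized by its spectral radius. Condition \eqref{eq:mom} holds if $\sqrt NX_{11}$ has a fixed standardized law with a finite eighth moment. It also holds for much sparser matrices.

\begin{example}[{\bf Reservoirs of bounded average degree}]
Fix $d>3$. Let each entry be uniform on $[-\beta,\beta]$, with $\beta=\sqrt{3/d}$, with probability $d/N$, and zero otherwise. Then \eqref{eq:mom} and Lemma~\ref{lem:adm}(i) apply. A positive fraction of the rows vanish, so the center $\MC$ of the transition lies a positive fraction of $N$ below $N$.

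Stable gains tending to one exist, by the argument of \cite{BCG,Coste}. With high probability, the cycles of any bounded length are disjoint. In that case $\tr X^k$ equals $\sum_c|c|X_c^{k/|c|}$, where $c$ runs over the cycles whose length $|c|$ divides $k$ and $X_c$ is the product of the weights along $c$. This sum has mean absolute value at most $\sqrt k+k$. Moreover, $q$ is tight because $\E|q(\zeta)|^2\le(1-|\zeta|^2)^{-1}$. Every limit of $q$ is therefore the exponential of a series that converges in the unit disc, and Hurwitz's theorem gives $\rho(X)\le1+o_p(1)$.
\end{example}

\subsection{Permanents as Mollifiers}

Let $P(\zeta):=\per(\I+\zeta X)$. The polynomials $q$ and $P$ are the cases $\sigma=-1$ and $\sigma=1$ of
\begin{equation}\label{eq:cycles}
\sum_\pi\sigma^{\mathrm{cyc}(\pi)}\zeta^{|\pi|}\prod_{(k,l)\in\pi}X_{kl}.
\end{equation}
Here $\pi$ runs over the families of vertex-disjoint directed cycles in $\{1,\dots,N\}$, including loops and the empty family, and has $\mathrm{cyc}(\pi)$ cycles and $|\pi|$ edges. In the product $qP$, a cycle that meets no other cycle can be assigned to either factor, and the two terms cancel. This is what removes the rapid oscillations of $q$.

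We cut off the high degrees smoothly, in order to preserve this cancellation. Let $K$ be the probability density on $[-\pi,\pi]$ proportional to $\big(\sin(\lceil\sqrt N\rceil u/2)/\sin(u/2)\big)^{16}$. It is an even trigonometric polynomial of degree at most $L:=8\sqrt N$, and
\begin{equation}\label{eq:K}
\int|u|^jK(u)\,du\le CN^{-j/2},\qquad 0\le j\le13 .
\end{equation}
Define the real polynomials
\[
Q(\zeta):=\int q(\zeta e^{iu})K(u)\,du,\qquad M(\zeta):=\int P(\zeta e^{iu})K(u)\,du .
\]
Given complex numbers $a_i,c_i$ in the unit disc, put
\begin{equation}\label{eq:R}
R_{ij}:=\frac{(1-a_ic_j)(1-c_ia_j)}{(1-a_ia_j)(1-c_ic_j)}=1+\frac{(a_i-c_i)(a_j-c_j)}{(1-a_ia_j)(1-c_ic_j)} .
\end{equation}

\begin{lemma}[{\bf Mollified ratios}]\label{lem:ratios}
Assume \eqref{eq:mom}, and let $p\le4$ and $H\ge1$. There are a constant $C=C(\beta,H)$ and a function $\mathcal A$, bounded by $C$ and $C$-Lipschitz on the closed unit polydisc of $\mathbb C^{2p}$, with the following property. Suppose that
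\[
C/\sqrt N\le\eta\le1/2,\qquad |a_i|,|c_i|\le1-\eta,\qquad|a_i-c_i|\le H\eta\quad(1\le i\le p).
\]
Let each $Q_i$ be $q$ or $Q$, with $q$ chosen at most twice. Then
\[
\Big|\E\prod_{i=1}^pQ_i(a_i)M(c_i)-\mathcal A(\mathbf a,\mathbf c)\prod_{i<j}R_{ij}\Big|\le\frac{C}{\eta\sqrt N}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: Expansion.} Label the $2p$ factors by colors. Color $j$ has an argument $\zeta_j$ and a sign $\sigma_j$, which is $-1$ for $Q_i$ and $1$ for $M$. Call a color \emph{smoothed} unless its factor is $q$.

We first ignore the smoothing and expand each factor by \eqref{eq:cycles}. A \emph{configuration} $(\pi_1,\dots,\pi_{2p})$ defines a directed graph, in which each edge $e$ carries the set $J(e)$ of colors that use it. Its contribution to the expectation is its \emph{weight}
\[
\prod_j\sigma_j^{\mathrm{cyc}(\pi_j)}\zeta_j^{|\pi_j|}\ \prod_e\frac{\mu_{|J(e)|}}N .
\]
Since $\mu_1=0$, we keep only configurations with $|J(e)|\ge2$ for every edge. At a vertex, the incoming edges have disjoint color sets, so do the outgoing edges, and the two unions coincide.

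The generating function of a class of configurations is the formal series $\sum_n W_n(Nx)^n/n!$, where $W_n$ is the total weight of its members with vertex set exactly $\{1,\dots,n\}$. Weights are multiplicative over components. The generating function of all configurations is therefore $\Phi\Psi$, where $\Phi$ counts those in which every component is a single cycle and $\Psi$ counts those with no such component. The expectation equals $\mathcal E(\Phi\Psi)$, where $\mathcal E$ is the linear functional given by
\begin{equation}\label{eq:Efun}
\mathcal E(x^n):=\frac{N(N-1)\cdots(N-n+1)}{N^n}\in[0,1],\qquad 1-\mathcal E(x^n)\le\frac{n^2}{N}.
\end{equation}

To restore the smoothing, replace $\zeta_j$ by $\zeta_je^{iu_j}$ for each smoothed color and integrate against $\prod_jK(u_j)$. This annihilates every configuration in which a smoothed color has more than $L$ edges. We may thus restrict $\Psi$ to configurations with at most $L$ edges of each smoothed color, while leaving $\Phi$ unchanged. From now on $\Psi$ denotes this restricted series.

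\emph{Step 2: The cycles.} All the edges of a single-cycle component have the same color set $J$, and there are $(n-1)!$ cycles on $n$ labeled vertices. With $\zeta_J:=\prod_{j\in J}\zeta_j$ and $\sigma_J:=\prod_{j\in J}\sigma_j$, the exponential formula gives
\[
\Phi(x)=\prod_{|J|\ge2}(1-x\mu_{|J|}\zeta_J)^{-\sigma_J}
=\mathcal A_x\prod_{i<j}\frac{1-xa_ic_j}{1-xa_ia_j}\cdot\frac{1-xc_ia_j}{1-xc_ic_j},
\]
where
\[
\mathcal A_x:=\prod_i(1-xa_ic_i)\prod_{|J|\ge3}(1-x\mu_{|J|}\zeta_J)^{-\sigma_J}.
\]
Set $\mathcal A:=\mathcal A_1$. It is bounded and Lipschitz because $|\mu_{|J|}|\le\beta$ for $|J|\ge3$. The main term of the lemma is $\Phi(1)$.

We use the submultiplicative norms $\|\sum_nf_nx^n\|_y:=\sum_n|f_n|y^n$. If $|b|\le(1-\eta)^2$, then
\[
\Big\|\frac{1-xa}{1-xb}\Big\|_{1+\eta}=\Big\|1+\frac{x(b-a)}{1-xb}\Big\|_{1+\eta}\le1+\frac{2|a-b|}{\eta}.
\]
There are at most twelve such factors in $\Phi$, and $\|\mathcal A_x\|_{1+\eta}\le C$. For arbitrary arguments of modulus at most $1-\eta$, it follows that
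\begin{equation}\label{eq:Phi}
\|\Phi\|_{1+\eta}\le C\big(1+\max_i|a_i-c_i|/\eta\big)^{12}.
\end{equation}

\emph{Step 3: The other components.} We claim that, uniformly in the $u_j$,
\begin{equation}\label{eq:Psi}
\|\Psi-1\|_1\le\frac C{\eta\sqrt N}.
\end{equation}
Take a nonempty configuration counted by $\Psi$. A \emph{branch vertex} is a vertex of total degree at least three, with loops counted twice. Every component contains one. The graph consists of $V$ branch vertices joined by $E$ directed paths, each with a constant color set. Put
\[
k:=E-V=\tfrac12\sum_{v\text{ branch}}(\deg v-2)\ge1 .
\]
Then $V\le2k$ and $E\le3k$. The configuration has $k$ more edges than vertices, so its power of $N$ in the generating function is $N^{-k}$. At least four colors visit each branch vertex, and one of them is smoothed. Hence $V\le8L$. As all degrees are at most eight, $k\le3V\le24L$.

The \emph{skeleton} of the configuration is obtained by forgetting the lengths of the paths. A skeleton on $V$ labeled vertices is specified by the incoming and outgoing color sets at each vertex and by a matching of outgoing to incoming path ends. This gives at most $C^VE!$ possibilities. A skeleton with given lengths and $n$ vertices in total has $n!$ labelings, and each labeled configuration arises from the $V!$ orderings of its branch vertices. After division by $n!$, the combinatorial factor for a given $k$ is thus at most
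\begin{equation}\label{eq:count}
\sum_{V\le2k}C^V\frac{(V+k)!}{V!}\le(Ck)^k .
\end{equation}

Call a path \emph{light} if it carries exactly two colors. Let $E_1$ be the number of light paths with no smoothed color and $E_2$ the number of other light paths. We have
\begin{equation}\label{eq:light}
E_1\le k,\qquad E_1+E_2\le2k .
\end{equation}
To see this, count path ends at a branch vertex $v$. If $\deg v=3$, one end carries the disjoint union of the color sets of the other two. Hence at most two ends are light, and at most one belongs to a path counted by $E_1$, since there are at most two unsmoothed colors. If $\deg v\ge4$, at most $\deg v$ ends are light, and at most two, one incoming and one outgoing, belong to paths counted by $E_1$. In both cases these numbers are at most $2(\deg v-2)$ and $\deg v-2$, respectively. Summing over $v$ proves \eqref{eq:light}.

It remains to sum over the lengths. A path of length $\ell$ contributes $|\mu_{|J|}\zeta_J|^\ell$. This is at most $e^{-\eta\ell}$ if the path is light and at most $\beta^\ell$ otherwise. The paths counted by $E_2$ have total length $\ell_2\le8L$, so we may insert the factor $e^{8k-k\ell_2/L}\ge1$ and then drop the restriction on the lengths. Put $\alpha:=\eta+k/L$, so that $\eta\le\alpha\le25$. By \eqref{eq:light}, the sum over the lengths is at most
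\[
C^k\eta^{-E_1}\alpha^{-E_2}
=C^k\Big(\frac\alpha\eta\Big)^{E_1}\alpha^{-E_1-E_2}
\le\Big(\frac{C}{\eta\alpha}\Big)^k\le\Big(\frac{CL}{\eta k}\Big)^k .
\]
Together with \eqref{eq:count} and the factor $N^{-k}$, this gives $\|\Psi-1\|_1\le\sum_{k\ge1}(CL/\eta N)^k$. This proves \eqref{eq:Psi} when $\eta\sqrt N$ is large enough.

\emph{Step 4: Conclusion.} Let $|\mathbf u|:=\max_j|u_j|$, and let $\Phi_{\mathbf u},\Psi_{\mathbf u}$ be the series with rotated arguments. By \eqref{eq:Efun}, \eqref{eq:Phi}, \eqref{eq:Psi}, and the inequality $n^2\le C\eta^{-2}(1+\eta)^n$,
\[
|\mathcal E(\Phi_{\mathbf u}\Psi_{\mathbf u})-\Phi_{\mathbf u}(1)|
\le C\Big(1+\frac{|\mathbf u|}\eta\Big)^{12}\Big(\frac1{\eta\sqrt N}+\frac1{\eta^2N}\Big).
\]
Cauchy's estimate on discs of radius $\eta/2$, combined with \eqref{eq:Phi} for $\eta/2$, gives
\[
|\Phi_{\mathbf u}(1)-\Phi_{\mathbf 0}(1)|\le C\,\frac{|\mathbf u|}\eta\Big(1+\frac{|\mathbf u|}\eta\Big)^{12}.
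\]
Integrating both bounds with the help of \eqref{eq:K} proves the lemma.
\end{proof}

\subsection{Proof of the Laplace Law}

We show that the oscillations of $\Theta$ average out to the deterministic value
\[
\chi:=\frac{(1-\gamma^2)^2}{(1-\gamma^2e^{i\varphi})(1-\gamma^2e^{-i\varphi})}.
\]

\begin{proposition}[{\bf Self-averaging}]\label{prop:avg}
Assume \eqref{eq:mom}. For every continuous function $f$ on the circle and every $H\ge1$,
\[
\sup_{\gamma\in\Gamma_N}\ \sup_{|\varphi|\le H(1-\gamma^2)}\Big|\int f\,(\Theta-\chi)\,d\nu\Big|\longrightarrow0\quad\text{in probability}.
\]
\end{proposition}

\begin{proof}
We may assume that $\Gamma_N$ is nonempty. Let $G:=qM$. With the points \eqref{eq:points}, define
\begin{equation}\label{eq:T}
T:=(\Theta-\chi)\,G(v_+)G(w_-)=\big[q(w_+)q(v_-)-\chi\,q(v_+)q(w_-)\big]M(v_+)M(w_-).
\end{equation}
We first prove the statement for $T$ and then remove the factors $G$.

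\emph{Step 1: One scale.} Let $\eta$ be small, with $\eta\sqrt N$ large, and consider the real rectangle
\[
\mathcal R_\eta:=\{(\gamma,\varphi):4\eta\le1-\gamma\le8\eta,\ |\varphi|\le16H\eta\}.
\]
Let $\mathcal N_\eta\subset\mathbb C^2$ be the union of the bidiscs of radius $\eta$ centered on $\mathcal R_\eta$. On $\mathcal N_\eta$, the points $v_\pm,w_\pm$ have modulus at most $1-\eta$ and lie within $O(\eta)$ of $e^{\pm i\theta}$. There $\chi$ is bounded and the last expression in \eqref{eq:T} is holomorphic in $(\gamma,\varphi)$.

Fix $(\gamma,\varphi)\in\mathcal N_\eta$, and let $\widetilde T$ be that expression with $Q$ in place of $q$. Its first term has the form of Lemma~\ref{lem:ratios}, with pairs $(a_1,c_1)=(w_+,v_+)$ and $(a_2,c_2)=(v_-,w_-)$, for which $R_{12}=\chi$. In its second term $a_i=c_i$, so that $R_{12}=1$.

Expand $\E\big[\widetilde T(\theta)\overline{\widetilde T(\theta')}\big]$ into four terms and apply the lemma with $p=4$. Each main term is $\pm|\chi|^2$ times a value of $\mathcal A$ times the four factors $R_{ij}$ that link $\theta$ to $\theta'$. Two of the signs are positive and two are negative, and the four values of $\mathcal A$ differ by $O(\eta)$. By \eqref{eq:R}, each linking factor is
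\[
1+O\Big(\frac{\eta^2}{(\eta+\Delta)^2}\Big),\qquad\Delta:=\min_\pm|e^{i\theta}-e^{\pm i\theta'}| .
\]
Integration over $\theta$ and $\theta'$ gives
\[
\E\Big|\int f\widetilde T\,d\nu\Big|^2\le C\|f\|_\infty^2\Big(\eta+\frac1{\eta\sqrt N}\Big).
\]
For each pair $(a,c)$ that occurs in $T$, the lemma with $p=2$, applied to $(a,c)$ and $(\bar a,\bar c)$, yields
\[
\E|q(a)M(c)|^2\le C,\qquad\E|(q-Q)(a)M(c)|^2\le\frac C{\eta\sqrt N}.
\]
The second bound holds because the four main terms cancel. By the Cauchy--Schwarz inequality, $\E|T-\widetilde T|\le C(\eta\sqrt N)^{-1/2}$. Hence
\begin{equation}\label{eq:onescale}
\E\Big|\int fT\,d\nu\Big|\le C\|f\|_\infty\big(\eta^{1/2}+(\eta\sqrt N)^{-1/2}\big)\quad\text{on }\mathcal N_\eta .
\end{equation}

\emph{Step 2: All scales.} By the mean value inequality, the supremum of $|\int fT\,d\nu|$ over $\mathcal R_\eta$ is at most a constant times its average over $\mathcal N_\eta$. The bound \eqref{eq:onescale} therefore also holds for this supremum. The rectangles $\mathcal R_\eta$ with dyadic $\eta\in[h_N/(16\sqrt N),1/(4h_N)]$ cover all the parameters in the proposition. Summing two geometric series, we obtain
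\begin{equation}\label{eq:allscales}
\E\sup_{\gamma,\varphi}\Big|\int fT\,d\nu\Big|\le C\|f\|_\infty\,h_N^{-1/2}.
\end{equation}

\emph{Step 3: Compactness of $G$.} Put $\gamma_*:=1-h_N/(2\sqrt N)$, which is at least every $\gamma\in\Gamma_N$, and let $g_N(\zeta):=G(\gamma_*\zeta)$. Apply Lemma~\ref{lem:ratios} with $p=2$, $\eta=1-\gamma_*$, and $a_i=c_i$. It shows that $\E\big[g_N(e^{i\theta})\overline{g_N(e^{i\theta'})}\big]$ is within $C/h_N$ of a bounded $C$-Lipschitz function of $(\theta,\theta')$. Thus, in the norm of $H^2$,
\[
\E\|g_N\|^2\le C,\qquad\E\|g_N(e^{iu}\,\cdot)-g_N\|^2\le C|u|+C/h_N .
\]
For $j\ge k$, the average of $|e^{iju}-1|^2$ over $0\le u\le2\pi/k$ is at least one. It follows that $\E\sum_{j\ge k}|(\widehat{g_N})_j|^2\le C/k+C/h_N$. The sequence $(g_N)$ is therefore tight in $H^2$.

\emph{Step 4: Removal of $G$.} Fix $\delta>0$, and choose a compact subset of $H^2$ that contains each $g_N$ with probability at least $1-\delta$. By \eqref{eq:allscales} and Markov's inequality, with high probability
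\[
\sup_{\gamma,\varphi}\Big|\int e^{ik\theta}T\,d\nu\Big|\le h_N^{-1/4}\quad\text{for all }|k|\le h_N^{1/8}.
\]
We claim that, for large $N$, the supremum in the proposition is at most $\delta$ on the intersection of these two events.

Otherwise, along a subsequence, there are realizations in these events and parameters $(\gamma_N,\varphi_N)$ with $|\int f(\Theta-\chi)\,d\nu|>\delta$. After a further extraction, $g_N\to g$ in $H^2$ and, since $|\Theta-\chi|\le2$, also $\Theta-\chi\to\psi$ in the weak-$*$ topology of $L^\infty$. We have $g(0)=1$, so $g\neq0$ almost everywhere on the circle.

Dilations and rotations act on $H^2$ as strongly continuous contractions, and $\gamma_N/\gamma_*\to1$ and $\varphi_N\to0$. Hence $G(v_+)G(w_-)\to|g|^2$ in $L^1$. By \eqref{eq:T}, every Fourier coefficient of $\psi|g|^2$ vanishes. Thus $\psi=0$ almost everywhere, which contradicts $|\int f\psi\,d\nu|\ge\delta$. This proves the claim, and $\delta$ was arbitrary.
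\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:laplace}]
Put $\eps=1-\gamma^2$ and $\varphi=\eps u$. Uniformly for $\gamma\in\Gamma_N$ and bounded $u$,
\[
\chi=\frac{\eps^2}{\eps^2+4\gamma^2\sin^2(\eps u/2)}\longrightarrow\frac1{1+u^2},
\]
which is the characteristic function of the Laplace distribution. By \eqref{eq:cf} and Proposition~\ref{prop:avg} with $f=1$, the characteristic function of $\sum_j|b_j|^2\delta_{\eps(j-r)}$ has the same limit. The convergence is in probability, uniformly over bounded $u$, stable gains in $\Gamma_N$, and admissible masks. Since $\Lambda$ is continuous, L\'evy's continuity theorem gives uniform convergence of the tails to $\Lambda$. By Proposition~\ref{prop:blaschke}, the tail at $\eps(\tau-r)$ is $\MC_\tau$, and $r=\MC$.
\end{proof}

\subsection{What the Spectral Radius Can Achieve}

For $0<\alpha<1/2$, define the {\bfi memory horizon} $\tau_\alpha$ as the number of lags $\tau\ge0$ with $\MC_\tau\ge\alpha$.

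\begin{corollary}[{\bf Saturation of the memory horizon}]\label{cor:horizon}
Let the entries of $\sqrt NX$ be i.i.d.\ with a fixed law that has mean zero, variance one, a bounded density, and finite moments of all orders. Let $A=\rho X/\rho(X)$, let the mask be as in Lemma~\ref{lem:adm}(i), and put $\eps:=1-\rho^2/\rho(X)^2$.
\begin{description}
\item[(i)] For every sequence $\rho_N\uparrow1$,
\[
\sup_{\rho_N\le\rho<1}\ \sup_{\tau\ge0}\big|\MC_\tau-\Lambda(\eps(\tau-N))\big|\longrightarrow0\quad\text{in probability}.
\]
\item[(ii)] If the entries are Gaussian, then $\eps=(1+o_p(1))\big(2(1-\rho)+\sqrt{(\log N)/N}\big)$ uniformly in this range, and
\[
\sup_{0<\rho<1}\tau_\alpha=N+\Big(\log\frac1{2\alpha}+o_p(1)\Big)\sqrt{\frac N{\log N}} .
\]
\end{description}
\end{corollary}

\begin{proof}
(i) Almost surely $X$ is invertible and the mask is admissible, so $\MC=N$. We know that $\rho(X)\to1$ in probability, and we check that $\sqrt N(\rho(X)-1)\to\infty$ in probability.

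Under our hypotheses, edge universality \cite{CES} states that the correlation functions of the points $\sqrt N(\lambda-i)$, with $\lambda$ an eigenvalue of $X$, have the same vague limits as in the Gaussian case. These limits define a determinantal process with a Hermitian kernel, whose intensity is positive and invariant under horizontal translations \cite{BS}. Given $y>0$, take a smooth test function with values in $[0,1]$ and compact support in $\{\operatorname{Im}\zeta>y\}$. The limiting mean of its linear statistic can be made arbitrarily large, and the limiting variance is at most this mean. Chebyshev's inequality gives $\rho(X)>1+y/\sqrt N$ with high probability.

If $h_N\to\infty$ slowly enough, it follows that with high probability $\rho/\rho(X)\in\Gamma_N$ for all $\rho\in[\rho_N,1)$. Theorem~\ref{thm:laplace} now applies.

(ii) For real Gaussian entries, $\rho(X)=1+(1+o_p(1))\sqrt{(\log N)/(4N)}$ \cite{RS}. This gives the formula for $\eps$. By (i), $\eps(\tau_\alpha-N)\to\log(1/(2\alpha))$ in probability, uniformly over $\rho\in[\rho_N,1)$, so the supremum over this range has the stated form.

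The variance \eqref{eq:var} increases with $\rho$ and is tight for each fixed $\rho$, by Proposition~\ref{prop:fixed}. If $\rho_N\uparrow1$ slowly enough, it is therefore at most $\sqrt N$ for all $\rho\le\rho_N$, with high probability. Chebyshev's inequality then gives $\tau_\alpha\le N+O(N^{1/4})$ for these $\rho$.
\end{proof}

\section{Orthogonal Reservoirs}\label{sec:orth}

The saturation in Corollary~\ref{cor:horizon} is caused by the few outermost eigenvalues, which keep the gain away from one. Orthogonal matrices have no such obstruction.

\begin{theorem}[{\bf Memory of random orthogonal networks}]\label{thm:orth}
Let $A=\rho X$, with $X$ Haar distributed on $O(N)$ and $0<\rho<1$. Let $\bC\neq\mathbf 0$ be independent of $X$, and put $s:=\rho^2$ and $\eps:=1-s$.
\begin{description}
\item[(i)] For every $N\ge1$ and $|\omega|=1$,
\[
1-(1-\omega)\sum_{\tau\ge0}\E[\MC_\tau]\,\omega^\tau
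=\frac{(1-s)^2\omega^{N+1}(1+s^2-2s^2\omega)-s^{N+1}(1-\omega)^2\big(1+(1-2s)\omega^2\big)}{(\omega-s)(1-s\omega)(1-s^2\omega^2)} .
\]
\item[(ii)] For every deterministic sequence $\rho=\rho_N\to1$,
\[
\sup_{\tau\ge0}\big|\MC_\tau-\Lambda(\eps(\tau-N))+\Lambda(\eps(\tau+N))\big|\longrightarrow0\quad\text{in probability}.
\]
\end{description}
\end{theorem}

\begin{proof}
We use the ratios formula for $O(N)$ \cite{HPZ}, which holds for all $N\ge1$ when there are as many numerators as denominators. For $|c_i|<1$,
\begin{equation}\label{eq:hpz}
\E\prod_{i=1}^p\frac{q(a_i)}{q(c_i)}=\sum_{\substack{S\subset\{1,\dots,p\}\\|S|\text{ even}}}\mathcal Z(\mathbf a^S,\mathbf c)\prod_{i\in S}a_i^N,\qquad
\mathcal Z(\mathbf a,\mathbf c):=\frac{\prod_{i,j}(1-a_ic_j)}{\prod_{i<j}(1-a_ia_j)\prod_{i\le j}(1-c_ic_j)},
\end{equation}
where $\mathbf a^S$ is obtained by inverting $a_i$ for $i\in S$.

(i) Take $\mathbf a=(w_+,v_-)$ and $\mathbf c=(v_+,w_-)$, with $\gamma=\rho$. In terms of $\omega=e^{i\varphi}$ and $y=e^{i(2\theta+\varphi)}$,
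\begin{equation}\label{eq:ETheta}
\E\Theta=\frac{(1-s)^2(1-sy)(1-s/y)-(s/\omega)^{N+1}(1-\omega)^2(1-\omega y)(1-\omega/y)}{(1-s\omega)(1-s/\omega)(1-s\omega y)(1-s\omega/y)} .
\end{equation}
For $|b|<1$, expansion in powers of $y$ gives
\[
\int\frac{(1-ay)(1-a/y)}{(1-by)(1-b/y)}\,d\nu=\frac{1+a^2-2ab}{1-b^2}.
\]
Apply this with $b=s\omega$ and $a\in\{s,\omega\}$. Since $r=N$ by Lemma~\ref{lem:adm}, formula \eqref{eq:cf} identifies the right-hand side in (i) with $\E\sum_j|b_j|^2\omega^j$. By Proposition~\ref{prop:blaschke}, this is the left-hand side.

(ii) Fix $u\in\R$ and let $\varphi=\eps u$. For $\theta\notin\pi\Z$, formula \eqref{eq:ETheta} gives
\begin{equation}\label{eq:orthcf}
\E\Theta(\theta)=\frac{1+s^Ne^{-iN\eps u}u^2}{1+u^2}+o(1).
\end{equation}
Next fix $\theta,\theta'$ such that the four points $e^{\pm i\theta},e^{\pm i\theta'}$ are distinct, and compute $\E\big[\Theta(\theta)\overline{\Theta(\theta')}\big]$ by \eqref{eq:hpz} with $p=4$. The variables form two groups, one for each angle. Each $\mathcal Z$ is the product of the two functions $\mathcal Z$ of the separate groups and of a cross factor. All three are bounded.

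Suppose that $S$ contains exactly one index of a group. Both $a$ variables of that group then tend to the same point. Its function $\mathcal Z$ has two numerator factors of size $O(\eps)$, while its only small denominator factor is $1-c_1c_2$, of modulus at least $\eps$. Such terms are $O(\eps)$.

In every other term, the $a$ variables and the $c$ variables of each group tend to the same unordered pair of points, so the cross factor tends to one. These terms add up to $\E\Theta(\theta)\,\overline{\E\Theta(\theta')}+o(1)$. As $|\Theta|=1$, bounded convergence shows that $\int\Theta\,d\nu$ differs from the right-hand side of \eqref{eq:orthcf} by $o_p(1)$.

Passing to subsequences, we may assume that $N\eps\to c\in[0,\infty]$. If $c=\infty$, the limiting characteristic function is $1/(1+u^2)$, and we conclude by the continuity theorem. If $0<c<\infty$, the limit is
\[
\frac1{1+u^2}+e^{-c}e^{-icu}-\frac{e^{-c}e^{-icu}}{1+u^2}.
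\]
The corresponding distribution has an atom at $-c$, and its tail at $x>-c$ is $\Lambda(x)-e^{-c}\Lambda(x+c)=\Lambda(x)-\Lambda(x+2c)$. This proves the claim for $\tau\ge\delta N$, for every $\delta>0$. The remaining lags are covered by monotonicity and the identity $\MC_0=1-|B(0)|^2=1-s^N$. If $c=0$, both $\MC_\tau\le1-s^N$ and the proposed curve are at most $N\eps\to0$.
\end{proof}

In particular, if $N(1-\rho^2)\to c\in(0,\infty)$ and $\tau/N\to x$, then in probability
\begin{equation}\label{eq:hyperbolic}
\MC_\tau\longrightarrow\begin{cases}1-e^{-c}\cosh(cx),&0\le x\le1,\\ e^{-cx}\sinh c,&x\ge1.\end{cases}
\end{equation}
In the absence of noise, the annealed approximation of \cite{WLS} is the logistic curve $\kappa s^\tau/(1+\kappa s^\tau)$, with $\kappa$ chosen so that the total capacity is $N$. In this scaling $\kappa\to e^c-1$. The two curves agree at $x=0$, but as $x\to\infty$ the annealed one exceeds \eqref{eq:hyperbolic} by the factor $2/(1+e^{-c})$.

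\begin{example}[{\bf Tuning for a prescribed lag}]
For a lag $\tau\sim xN$ with $x>1$, the limit \eqref{eq:hyperbolic} is largest when $\tanh c=1/x$, that is, when $\rho^{4N}\to(x-1)/(x+1)$. Its value is then
\[
\frac1{x+1}\Big(\frac{x-1}{x+1}\Big)^{(x-1)/2}\ge\frac1{e(x+1)} .
\]
Every linear network satisfies $\MC_\tau\le N/(\tau+1)$, because its curve is nonincreasing. A tuned orthogonal reservoir is therefore optimal up to a constant factor. By Corollary~\ref{cor:horizon}, the recall of a Gaussian reservoir at the same lag tends to zero, whatever its spectral radius.
\end{example}

\section{Discussion}\label{sec:discussion}

The results describe three regimes. At a fixed spectral radius, dense i.i.d.\ and orthogonal reservoirs lose their memory within a bounded number of lags of the total capacity, along the same random profile. As the gain approaches one, the transition widens to $1/\eps$ lags and becomes deterministic, with the Laplace shape. Dense Gaussian reservoirs lose stability when this width reaches $\sqrt{N/\log N}$. Orthogonal reservoirs continue to a third regime, in which the width is of order $N$ and the curve is \eqref{eq:hyperbolic}.

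In both ensembles, the parameter that sets the width is the mean square gain $\gamma^2$. The spectral radius matters only through the value of $\gamma$ that it selects. For a Gaussian reservoir, reducing $1-\rho$ far below $\sqrt{(\log N)/N}$ has no further effect on the limiting curve.

Our statements concern the exact capacities \eqref{eq:mc}. As explained in \cite{BGO}, the state covariance can be severely ill-conditioned, and a readout subject to noise or rounding need not attain them. Theorem~\ref{thm:laplace} also does not say which gains in $\Gamma_N$ are stable. Outside the hypotheses of Corollary~\ref{cor:horizon}, we have not excluded stable gains with $1-\gamma^2$ of order $N^{-1/2}$ or smaller, and we make no claim about their curves.

\section{Conclusion}\label{sec:conclusion}

We have determined how the memory of noiseless i.i.d.\ and orthogonal linear reservoirs with an admissible scalar input ends. Under the moment condition \eqref{eq:mom}, and for stable gains with $N^{-1/2}\ll1-\gamma^2\ll1$, the limiting curve depends only on the total capacity and on the gain. Gaussian and orthogonal reservoirs have the same total capacity and the same profile at a fixed spectral radius. Yet only the orthogonal ones can be tuned to retain a fixed level of recall at lags that exceed $N$ by a fixed factor.

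\appendix

\section{The Laplace Law Under Stationarity}\label{app}

Input mask neutrality is extended in \cite{BGO} to weakly stationary inputs. The Laplace law has a similar extension. Its center remains the Krylov dimension $r$, which need no longer equal the total capacity.

\begin{theorem}
Let the input be centered and weakly stationary, with unit variance and a fixed, continuous, strictly positive spectral density $f$. Under \eqref{eq:mom}, its memory curve $\MC^f_\tau$ satisfies
\[
\sup\big|\MC^f_\tau-\Lambda\big((1-\gamma^2)(\tau-r)\big)\big|\longrightarrow0\quad\text{in probability},
\]
where the supremum is over $\tau\ge0$, stable gains $\gamma\in\Gamma_N$, and admissible masks.
\end{theorem}

\begin{proof}
Normalize $f$ so that $\int f\,d\nu=1$. By passing to subsequences, we may assume that Theorem~\ref{thm:laplace} holds almost surely, and likewise Proposition~\ref{prop:avg} for this $f$ and all integers $H$. Fix such a realization and arbitrary sequences of gains, masks, and lags.

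The map $z_{t-j}\mapsto\zeta^j$ is now an isometry into $L^2(f\,d\nu)$, whose norm we denote by $\|\cdot\|_f$, and the readouts still correspond to $K_B$. Put $y:=\overline B\zeta^\tau$, and let $\Pi$ be the orthogonal projection of $L^2(\nu)$ onto $H^2$. Then $1-\MC^f_\tau$ is the squared distance from $y$ to $\overline BK_B$ in the norm $\|\cdot\|_f$. This space contains $y-\Pi y$ and is orthogonal to $H^2$ in $L^2(\nu)$. Hence, with $g:=\Pi(fy)$,
\begin{equation}\label{eq:sandwich}
1-\MC^f_\tau\le\|\Pi y\|_f^2,\qquad|\langle\Pi y,g\rangle|^2\le(1-\MC^f_\tau)\,\|g\|_{1/f}^2 .
\end{equation}

Theorem~\ref{thm:laplace} implies that $\max_j|b_j|\to0$, so $y\to0$ weakly. The commutator of $\Pi$ with multiplication by a continuous function is compact, since it has finite rank for trigonometric polynomials. Therefore $g=f\,\Pi y+o(1)$ and $\sqrt f\,\Pi y=\Pi(\sqrt f\,y)+o(1)$ in $L^2(\nu)$. It follows from \eqref{eq:sandwich} that
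\[
1-\MC^f_\tau=\|\Pi y\|_f^2+o(1)=\sum_{j\le\tau}|d_j|^2+o(1),
\]
where the $d_j$ are the Fourier coefficients of $\sqrt f\,B$. The $|d_j|^2$ form a probability distribution on $\Z$. For $\varphi=(1-\gamma^2)u$, the uniform continuity of $f$ and Proposition~\ref{prop:avg} give
\[
\sum_j|d_j|^2e^{i(j-r)\varphi}=\int\sqrt{f(\theta+\varphi)f(\theta)}\;\Theta\,d\nu\longrightarrow\frac1{1+u^2}.
\]
The continuity theorem completes the proof.
\end{proof}

\end{document}
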